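# Linear Regression with Adversarially Shuffled Labels: How Many Rows Must Stay in Place?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\Pi^\natural(XB^\natural+W)$ with Gaussian $X\in\mathbb R^{n\times p}$ and unknown $B^\natural\in\mathbb R^{p\times m}$, where the permutation $\Pi^\natural$ is chosen *after seeing the data* and moves $h$ rows. We determine the fraction $1-h/n$ of rows that must stay in place for exact recovery in polynomial time.

(i) Let $m_\star=\sum_j s_j^2/(s_j^2+\sigma^2)$, where $s_j$ are the singular values of $B^\natural$ and $\sigma^2$ is the noise variance. If $m_\star\ge\log^7n$ and $n\ge pm^2\log^6n$, a tuning-free spectral estimator succeeds with fraction $(1+\varepsilon)/m_\star$.

(ii) For fixed $m$, a large enough polynomial signal-to-noise ratio, and $n$ between $p^{\ell/2}$ and $p^{(\ell+1)/2}$, the threshold is the value $\alpha_\ell(m)$ of a Gaussian moment problem. As $m$ grows, $\alpha_{2k}(m)\sim k!/m^k$ and $\alpha_{2k+1}(m)\sim k!/(2m^k)$.

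Both thresholds, including their constants, are matched by low-degree lower bounds for signals with equal singular values. The adversary in these bounds only swaps pairs of labels.

## 1 Introduction

Most efficient estimators for shuffled regression draw their signal from the rows that were not shuffled. The one-step estimator of Zhang and Li (2023) starts from $\mathbb E X^\top Y=(n-h)B^\natural$. This identity needs the permutation to be independent of the data, which fails in two of the main applications.

- **Record linkage.** Linkage errors occur between records that look alike.
- **Data de-anonymization.** A curator who swaps records does so deliberately, with the data in view (Dalenius and Reiss, 1982).

Zhang and Li show that *diversity*, meaning many significant singular values in $B^\natural$, lowers the required signal-to-noise ratio. We show that it also decides how much deliberate shuffling can be undone efficiently.

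### 1.1 Related work

Statistical limits were studied by Pananjady et al. (2018), Zhang et al. (2022) and Lufkin et al. (2024). Efficient estimators for partial, data-independent shuffles appear in Slawski et al. (2020) and Zhang and Li (2023).

One may also ignore the row order. In high dimensions, efficient algorithms are then known without noise (Hsu et al., 2017) and for $m$ comparable to $p$ (Niu et al., 2026; Huang et al., 2026). For $m\ll p$ there is low-degree evidence of hardness (Li, 2025).

Alternatively, one may treat moved rows as outliers. With $n=O(p)$, $\ell_1$ regression tolerates a fraction $0.239$ of them (Dwork et al., 2007; Karmalkar and Price, 2019). List decoding handles an inlier fraction $\alpha$ with $p^{O(1/\alpha^4)}$ samples (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Neither guarantee improves with $m$.

### 1.2 Contributions

- For high diversity, we give an estimator that needs only $(1+\varepsilon)n/m_\star$ unmoved rows, and we show that the constant is optimal (Theorems 1 and 2).
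- For every fixed $m$, we find the threshold at all polynomial sample sizes other than the boundary exponents (Theorems 3–5). This includes the ranks that Zhang and Li call the unknown regime.

| | Adversary controls | Unmoved rows | Samples |
|---|---|---|---|
| Zhang and Li (2023), large stable rank | a permutation fixed in advance | $(1-c_0)n$ | $\tilde O(p)$ |
| $\ell_1$ regression | positions and labels | $0.761n$ | $O(p)$ |
| List decoding | the outliers | $\alpha n$ | $p^{O(1/\alpha^4)}$ |
| **Theorem 1** | the permutation | $(1+\varepsilon)n/m_\star$ | $\tilde O(pm^2)$ |
| **Theorem 3** | the permutation | $(\alpha_\ell(m)+\varepsilon)n$ | $O(p)$ if $\ell=2$, else $p^{\ell/2+\varepsilon}$ |

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The sum of the $R$ largest singular values is $\|\cdot\|_{(R)}$. A *frame* is a matrix with orthonormal columns. The projection onto the column space of $X$ is $P_X$, and $X_S$ consists of the rows in $S$.

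The standard Gaussian law is $\gamma$, with density $\varphi$. The orthonormal Hermite polynomials are $H_j$. The symmetric tensor $\mathcal H_j(x)$ is defined by $\langle\mathcal H_j(x),u^{\otimes j}\rangle=H_j(u\cdot x)$ for unit $u$.

Constants $c,C$ depend only on the parameters declared fixed, and $\tilde O$ hides powers of $\log n$. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$. Symbols introduced inside a proof are local to it.

### 1.4 Road map

Section 2 gives the model, the estimator and the notion of hardness. Sections 3 and 4 treat high and low diversity, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Setting

Let $X$ and $W$ have independent $N(0,1)$ and $N(0,\sigma^2)$ entries, with $\sigma>0$. We observe $X$ and
$$Y=\Pi^\natural Y^0,\qquad Y^0=XB^\natural+W .$$
The permutation $\Pi^\natural$ is an arbitrary, possibly random, function of $(X,W,B^\natural)$ that moves $h$ rows. Let $s_1\ge\dots\ge s_m\ge 0$ be the singular values of $B^\natural$, and put
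$$\mathsf{snr}=\frac{\|B^\natural\|_F^2}{m\sigma^2},\qquad m_\star=\sum_j\frac{s_j^2}{s_j^2+\sigma^2},\qquad L_r=\sum_{j\ge r}\log\Big(1+\frac{s_j^2}{\sigma^2}\Big).$$
We call $B^\natural$ *flat* if $s_1=s_m$. In that case $m_\star=m\cdot\mathsf{snr}/(1+\mathsf{snr})$.

### 2.1 Estimator and its design insight

**Algorithm 1.** Let $\tilde X,\tilde Y$ be frames spanning the columns of $X,Y$, with rows $\tilde x_i,\tilde y_i$.

1. Compute an orthonormal eigenbasis $(\tilde A_s)$ of the quadratic form $A\mapsto\sum_i(\tilde x_i^\top A\tilde y_i)^2$ on $\mathbb R^{p\times m}$.
2. Let $\Pi_0$ maximize $|\langle\Pi,\tilde Y\tilde A_s^\top\tilde X^\top\rangle|$ over $s$ and permutations $\Pi$.
3. Iterate $\Pi_{t+1}=\arg\max_\Pi\langle\Pi,P_Y\Pi_tP_X\rangle$ for $\lceil\log_2n\rceil$ rounds, and output the result.

Step 3 is the Zhang–Li estimator applied to whitened, reordered data. Their starting point $X^\top Y$ is a sum, which the adversary can cancel. Step 1 uses a sum of squares instead.

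Normalize the form so that its bulk eigenvalues equal $1$. In the direction of the signal, the unmoved rows alone contribute $(1-h/n)m_\star$, and the moved rows cannot subtract from this. The signal therefore leaves the bulk once $(1-h/n)m_\star>1$.

### 2.2 Computational cost

Algorithm 1 uses one eigendecomposition and $2pm+O(\log n)$ linear assignments, for a total of $O(pmn^3)$ operations. It needs neither $\sigma$ nor $h$. Running times are counted in real arithmetic with exact singular value decompositions.

### 2.3 Computational lower bounds

We use the low-degree framework (Hopkins, 2018). A fraction $\alpha$ is **degree-$D$ hard** if there are a law $\mathbb P$ of $(B^\natural,X,W,\Pi^\natural)$ and a law $\mathbb Q$ of $(X,Y)$ with the following properties.

- **(H1)** Under $\mathbb P$, the permutation is a product of disjoint transpositions, and w.h.p. it fixes at least $\alpha n$ rows. Given $B^\natural$, the law of $(X,W)$ has bounded $\chi^2$-divergence from the Gaussian model.
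- **(H2)** A polynomial-time check w.h.p. accepts $(X,Y,\Pi^\natural)$ under $\mathbb P$. Under $\mathbb Q$, it w.h.p. rejects $(X,Y,\Pi)$ for every $\Pi$.
- **(H3)** $\mathbb E_{\mathbb P}F\le C(\mathbb E_{\mathbb Q}F^2)^{1/2}$ whenever $F(X,Y)$ is a polynomial of degree at most $D$ in $X$. Its dependence on $Y$ is unrestricted.

By (H1) and Cauchy–Schwarz, an estimator that succeeds w.h.p. against every adversary also succeeds under $\mathbb P$. By (H2), it then distinguishes $\mathbb P$ from $\mathbb Q$. By (H3), no degree-$D$ statistic strongly separates the two laws.

For $D=p^{\Omega(1)}$, this is standard evidence of hardness. It is not a bound against all algorithms: lattice methods evade it when the noise is exponentially small.

## 3 High Diversity

**Theorem 1.** Fix $\varepsilon>0$. Assume (i) $m_\star\ge\log^7n$ and (ii) $n\ge pm^2\log^6n$. W.h.p. over $(X,W)$, Algorithm 1 returns $\Pi^\natural$ simultaneously for all permutations with
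$$n-h\ge(1+\varepsilon)\,\frac n{m_\star}.$$

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and $\mathsf{snr}>0$. Assume $m/\log n\to\infty$ and $n/p\to\infty$. For flat $B^\natural$, the fraction $(1-\varepsilon)/m_\star$ is degree-$D$ hard whenever $1\le D\le p/(n^{2/3}m^4)$.

### 3.1 Results discussion

Take a flat signal with $\log^8n\le m\le p^{1/20}$ and $n=\tilde O(pm^2)$ as in Theorem 1. The threshold is
$$n-h=\frac nm\Big(1+\frac1{\mathsf{snr}}\Big),$$
and below it hardness holds up to degree $p^{1/15-o(1)}$. Thus the adversary may rearrange all but a vanishing fraction of the rows and still fail.

### 3.2 Proof outline

The eigenvectors in Step 1 depend on the adversary, so a leave-one-out argument is unavailable. We show instead that every low-rank test behaves typically outside a small set of rows. This leaves room for only polylogarithmically many eigenvalues above the bulk, so some eigenvector must correlate with the signal.

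For Theorem 2, the adversary swaps labels between nearly orthogonal records. This removes exactly the variance that the unmoved rows add. The swaps make rows dependent, and we control the dependence by an expansion over paths and cycles.

## 4 Low Diversity

Call a random pair $(z,y)\in\mathbb R^m\times\mathbb R^m$ **$\ell$-neutral** if $z\sim\gamma$ and $\mathbb E[q(z)\mid y]=\mathbb Eq(z)$ for all polynomials $q$ of degree at most $\ell$. Define
$$\alpha_\ell(m)=\sup\{\Pr(y=z):\ (z,y)\text{ is }\ell\text{-neutral}\}.$$

**Theorem 3.** Fix integers $\ell\ge2$ and $r\ge1$, and fix $\varepsilon\in(0,1)$ and $\alpha>\alpha_\ell(r)$. For a large enough constant $C$, assume:

1. $r\le m\le\log n$, $\log\mathsf{snr}\le\log^2n$, and $\sigma$ is known;
2. $n\ge Cp$ if $\ell=2$, and $n\ge p^{\ell/2+\varepsilon}$ if $\ell\ge3$;
3. $L_1\ge(4+\varepsilon)\log n+Cm$ and $L_r\ge2\log n+Cm$.

Then an algorithm running in time $(4/\alpha)^mn^{O(1)}$ returns $\Pi^\natural$ w.h.p. against every adversary with $n-h\ge\alpha n$.

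**Theorem 4.** Fix $m\ge1$, $\ell\ge2$ and $0<\alpha<\alpha_\ell(m)$. For flat $B^\natural$ with $\mathsf{snr}\ge C$ and $n\ge Cp$, the fraction $\alpha$ is degree-$D$ hard whenever $1\le D\le p/n^{2/(\ell+1)}$.

**Theorem 5.** For fixed $k\ge1$ and $m\to\infty$,
$$\alpha_{2k}(m)\sim\frac{k!}{m^k},\qquad\alpha_{2k+1}(m)\sim\frac{k!}{2m^k}.$$

### 4.1 Results discussion

**The threshold.** Fix $m$, take $B^\natural$ flat, and let $\mathsf{snr}=n^t$ with $t>\max(2,4/m)$. Let $n=p^s$ with $\ell/2<s<(\ell+1)/2$, or let $n=Cp$ and $\ell=2$. Theorem 3 with $r=m$ and Theorem 4 place the threshold exactly at $\alpha_\ell(m)$.

As $n$ passes $p,p^{3/2},p^2,p^{5/2}$, the threshold is approximately $1/m$, $1/(2m)$, $2/m^2$, $1/m^2$. These are asymptotically the reciprocals of the bounds of Delsarte et al. (1977) for spherical designs.

**Statistical optimality.** For flat signals, $L_1\ge(4-o(1))\log n$ is necessary even when $B^\natural$ is known (Dai et al., 2019). For fixed $m$, Theorem 3 reaches this limit with $r=\lfloor m/2\rfloor+1$. The price is nothing for $m\le2$, and a factor $2^{\lfloor\ell/2\rfloor}+o(1)$ in $\alpha$ for large $m$.

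**Shuffling versus corruption.** An adversary who can overwrite labels can attack a single column, so extra columns do not help against it. The gain from diversity relies on each label being moved whole.

### 4.2 Proof outline

Consider $r$ response directions. If the estimation error is large in all of them, the whitened residuals agree with an $r$-dimensional Gaussian projection on $\alpha n$ rows. Since $\alpha>\alpha_\ell(r)$, some conditional moment is visibly nonzero, and it gives a direction that reduces the error.

A determinant argument turns this into recovery of all but $r-1$ response directions. Those directions match most rows, and the matched rows reveal the rest of $B^\natural$.

For Theorem 4, an optimal neutral pair need not have a Gaussian $y$, whereas a permutation preserves the distribution of the labels. The adversary therefore concedes a coarse version of $B^\natural$ and realizes the pair in the residuals, by swapping labels of similar records.

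### 4.3 Discussion of related work

Conditional moments govern the complexity of single- and multi-index models (Damian et al., 2024; Diakonikolas et al., 2025). Moment matching also underlies lower bounds for list-decodable regression (Diakonikolas et al., 2021). We borrow these ideas, including the binning of labels. Those works use independent samples, while our adversary sees the sample and must output a true permutation.

For odd $\ell$ we use Gaussian cloning (Brennan et al., 2018) and a matrix from tensor PCA (Hopkins et al., 2015). The cycle expansion is modeled on Bai and Hsing (2005), and the union bound over permutations follows Lufkin et al. (2024).

## 5 Concluding Remarks

Against deliberate shuffling at moderate sample sizes, the number of rows that must stay in place is about $n$ divided by the diversity. Several questions remain open:

- non-Gaussian designs;
- a converse to Theorem 1 for every spectrum;
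- the sharp threshold for diversity between a constant and $\log^7n$;
- the exact constant for fixed $m\ge3$ and $n^{4/m}<\mathsf{snr}<n^2$.

The constants in Theorem 3 come from compactness, and that algorithm is not intended to be practical.

## A Appendix for Section 3

We write $B=B^\natural$ throughout. Facts 1–6 are stated in Appendix C.

### A.1 Proof of Theorem 1

Let $w_i=(B^\top B+\sigma^2I)^{-1/2}y_i^0\sim\gamma$ and $\Sigma=\mathbb Ex_iw_i^\top$. Then $\|\Sigma\|\le1$ and $\|\Sigma\|_F^2=m_\star\le\min(p,m)$. Let $S_x,S_w$ be the sample second-moment matrices of the $x_i$ and $w_i$. By Facts 1 and 2, w.h.p., for all $i,j,S$,
$$\begin{gathered}|x_i|^2\le2p,\quad|w_i|^2\le2m,\quad\|S_x-I\|\lesssim\sqrt{p/n},\quad\|S_w-I\|\lesssim\sqrt{m/n},\\ \|X_S\|^2\lesssim p+|S|\log n,\qquad x_i^\top\Sigma w_j=m_\star(1_{i=j}+o(1)).\end{gathered}\tag{1}$$

Suppose row $i$ carries label $w_{\pi(i)}$, and put $\alpha=1-h/n$. In these coordinates, Step 1 diagonalizes
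$$T(A)=\frac1n\sum_i(x_i^\top Aw_{\pi(i)})^2$$
in a basis $(A_s)$ that is orthonormal for $\langle A,A'\rangle_\circ=\langle A,S_xA'S_w\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. Step 2 gives the pair $(i,j)$ a score proportional to $\pm x_i^\top A_sw_j$.

We work on (1) and the event of Lemma 1, which supplies $R=\lceil\log^{4.5}n\rceil$ and $L\asymp\log n$. Neither event involves $\pi$.

**Stage I: some $|\langle A_s,\Sigma\rangle|$ exceeds $14L$.** Suppose not. Let $M$ be the orthogonal projection onto the span of $A_1,\dots,A_R$. Since $\|\cdot\|_\circ=(1+o(1))\|\cdot\|_F$, we have $|M\Sigma|^2\lesssim RL^2$ and
$$\sum_{s\le R}\lambda_s\le\frac{1+o(1)}n\sum_i|M(x_i\otimes w_{\pi(i)})|^2 .$$
We split this average into three parts.

- Let $S$ be the set of rows with $i$ or $\pi(i)$ exceptional in Lemma 1(b). These contribute at most $2Rm\|X_S\|^2/n\lesssim R^2pm^2\log n/n=o(R)$.
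- The other unmoved rows contribute $O(\alpha RL^2)$.
- For the remaining rows, use
$$|M(x\otimes w)|^2=F_M(x,w)+\langle M,xx^\top\otimes I\rangle+\langle M,I\otimes ww^\top\rangle-R .$$
The first term is at most $\sqrt RL^2=o(R)$. The next two are nonnegative, and each averages to $(1+o(1))R$ over all rows, whatever $\pi$ is. So this part is at most $R(1+\alpha+o(1))$.

Hence $\bar\lambda:=R^{-1}\sum_{s\le R}\lambda_s\le1+o(1)+C\alpha L^2$.

Put $\Sigma'=S_x^{-1}\Sigma S_w^{-1}$, so that $\langle A_s,\Sigma'\rangle_\circ=\langle A_s,\Sigma\rangle$. Since $RL^2=o(m_\star)$,
$$T(\Sigma')=\sum_s\lambda_s\langle A_s,\Sigma\rangle^2\le\bar\lambda\big(R(14L)^2+\|\Sigma'\|_\circ^2\big)=(1+o(1))\bar\lambda m_\star .$$

On the other hand, (1) gives
$$\sum_i\big(x_i^\top(\Sigma'-\Sigma)w_i\big)^2\lesssim m\,m_\star(p+m)=o(\alpha nm_\star^2).$$
So the unmoved rows yield $T(\Sigma')\ge(1-o(1))\alpha m_\star^2$. The two bounds force $\alpha m_\star\le1+o(1)$, a contradiction.

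**Stage II: $\Pi_0$ has $O(pm)$ errors.** Apply Lemma 1(a) to $A=\pm A_s$, and let $N=O(pm)$ bound the number of exceptional indices. In any assignment, the pairs involving them have total absolute score $O(pm^{3/2}\sqrt{\log n})=o(n)$, by Cauchy–Schwarz and (1).

The optimal average score therefore lies between $\frac12\langle A,\Sigma\rangle_+-2L$ and $\langle A,\Sigma\rangle_++2L$. By Stage I, the selected $A$ has $\langle A,\Sigma\rangle\ge3L$. Outside the exceptional indices, true pairs then score at least $2L$, and false pairs score within $\pm L$.

Keep the at most $2N$ exceptional pairs of $\Pi_0$, and suppose $e'$ of its other pairs are false. Rematch the other indices correctly wherever possible, which leaves $e''\le2N$ false pairs. The score rises by at least $2L(e'-e'')-Le''-Le'$. Optimality gives $e'\le3e''\le6N$.

**Stage III: exact recovery.** Let $P_0=P_{Y^0}$. Write $w_i=\Sigma^\top x_i+\nu_i$, where the matrix $\nu$ is independent of $X$ and has row covariance at most $I$. Conditioning on $X$ shows that w.h.p. every row of $P_X\nu$ has norm $O(\sqrt{pm/n})$. By (1),
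$$n(P_0P_X)_{ij}=w_i^\top S_w^{-1}\big(\Sigma^\top x_j+(P_X\nu)_j\big)=m_\star(1_{i=j}+o(1)).$$

Write $\Pi_t=\Pi^\natural(I+E_t)$, with error set $S_t$ of size $e_t$. Then $\|P_0E_t\|_F^2\lesssim e_tm/n$. Optimality of $\Pi_{t+1}$ gives
$$\frac{e_{t+1}m_\star}{2n}\le\langle P_0E_{t+1},P_0E_tP_X\rangle\lesssim\frac{m\sqrt{e_te_{t+1}}}n\cdot\frac{\|X_{S_t}\|\,\|X_{S_{t+1}}\|}n .$$
Thus
$$e_{t+1}\lesssim \frac{m^2}{n^2}\,e_t(p+e_t\log n)(p+e_{t+1}\log n).$$
When $e_t=O(pm)$, the right side is $o(e_t+e_{t+1})$. So the error count at least halves in each round. ∎

### A.2 Swap rules

This construction serves both lower bounds. Split $x=(g,x_\perp)$, where $g$ has dimension $0$ or $m$. Let $U$ be a uniformly random frame with $m$ columns, and put $z=U^\top x_\perp$. We choose $B$ so that the true label is a fixed function of the *unit* $u=(g,z,\text{noise})$. Let $\Gamma$ be the law of a unit in the model.

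A *swap rule* consists of a measure $\mathsf K$ on units and a symmetric measure $\mathsf S$ on pairs of units. With $\mathsf S_1$ the marginal of $\mathsf S$, we require the leftover $\mathsf L=\Gamma-\mathsf K-\mathsf S_1$ to be nonnegative. Writing $|\cdot|$ for total mass, draw a pair from
$$\mathsf K\otimes\mathsf K/|\mathsf K|\;+\;\mathsf S\;+\;\mathsf L\otimes\mathsf L/|\mathsf L| .$$
Pairs of the first kind keep their labels, and all other pairs exchange them.

Under $\mathbb P$, take $n/2$ independent pairs (with $n$ even) and order the rows at random. Set $x_\perp=Uz$ plus a standard Gaussian vector orthogonal to $U$. Let $o=(g,y)$, where $y$ is the observed label, and let $Q$ be its law. Under $\mathbb Q$, the $o_i$ are i.i.d. from $Q$, and $X_\perp$ is an independent Gaussian matrix.

Let $\Psi(z)$ list the orthonormal multivariate Hermite polynomials of degrees $1,\dots,\ell$. A signed measure on rows is *neutral* if it integrates $\Psi(z)f(g,y)$ to zero for every bounded $f$.

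**Proposition 1.** Suppose a swap rule satisfies the following.

- **(R1)** The rows produced by $\mathsf K$ and $\mathsf S$ are together neutral.
- **(R2)** The pairs $(u,u')$ and $(o,o')$ have maximal correlation at most $1-c$. The density of $(u,u')$ has norm at most $C$ in $L^2(\Gamma^{\otimes2})$.
- **(R3)** Let $\xi=\sqrt{\rho_1}z+\sqrt{1-\rho_1}\zeta$, with $\zeta\sim\gamma$ fresh for each row. The density of $(o,\xi,o',\xi')$ has norm at most $C$ in $L^2((Q\otimes\gamma)^{\otimes2})$.

Then the $\chi^2$ bound in (H1) holds. Moreover, (H3) holds if $n(m\sqrt{D/p}/\rho_1)^{\ell+1}=O(1)$.

*Proof.* The first claim is Lemma 2 with $f=0$.

Taking test functions of $g$ alone in (R1) shows that $\mathsf L$ integrates $\Psi(z)f(g)$ to zero. Leftover rows receive independent labels, so they are neutral too. Hence $\mathbb E[\Psi(z)\mid o]=0$.

Let $O=(o_i)_{i\le n}$. Expand $F=\sum_{\mathbf d}\langle F_{\mathbf d}(O),\bigotimes_i\mathcal H_{d_i}(x_{\perp,i})\rangle$ over $|\mathbf d|=\sum_id_i\le D$, and set
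$$T_{\mathbf d}(O)=\frac{d\mathbb P}{d\mathbb Q}(O)\;\mathbb E_{\mathbb P}\Big[\bigotimes_i\mathcal H_{d_i}(z_i)\,\Big|\,O\Big].$$
Since $U$ is independent of $O$ and the $z_i$,
$$\mathbb E_{\mathbb P}F=\sum_{\mathbf d}\mathbb E_{\mathbb Q}\langle F_{\mathbf d},(\mathbb EU^{\otimes|\mathbf d|})T_{\mathbf d}\rangle .$$

For an independent copy $U'$, each entry of $U^\top U'$ has $L^d$ norm at most $\sqrt{d/(p-m)}$. Hence, for $d\le D$,
$$\|\mathbb EU^{\otimes d}\|^2\le\mathbb E\|U^\top U'\|_F^d\le\rho^d,\qquad\rho=m\sqrt{D/(p-m)} .$$
By Cauchy–Schwarz, $(\mathbb E_{\mathbb P}F)^2/\mathbb E_{\mathbb Q}F^2\le\sum_{\mathbf d}\rho^{|\mathbf d|}\mathbb E_{\mathbb Q}|T_{\mathbf d}|^2$. By Parseval, this is at most the second moment of the likelihood ratio of $(o_i,\xi_i)_{i\le n}$, with $\rho$ in place of $\rho_1$.

Passing from $\rho_1$ to $\rho$ multiplies the part of the pair density of degree $d$ in $(\xi,\xi')$ by $(\rho/\rho_1)^{d/2}$. In the notation of Lemma 2, neutrality gives $\|f\|_2^2\lesssim(\rho/\rho_1)^{\ell+1}\lesssim1/n$. Also, $K$ is within $o(1)$ in $L^2$ of the centered kernel of $(o,o')$. Lemma 2 now gives (H3). ∎

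### A.3 Proof of Theorem 2

Take $\ell=2$, no $g$, and $B$ proportional to $U$. A unit is a pair $(z,w)$ of standard Gaussian vectors with coordinatewise correlation $\tau=\sqrt{m_\star/m}$, where $w$ is the rescaled label. Fix a large $K$ and a small $\delta$. In Steps I and II, the units $u,u'$ are independent.

**Step I: an approximate rule.** Put
$$b(u)=\frac{(|z|^2-m,\ |w|^2-m,\ z\cdot w-\tau m)}{\sqrt m},\qquad t=\frac{z\cdot w'}{\sqrt m},\qquad t'=\frac{z'\cdot w}{\sqrt m},$$
and let $\chi(u)=1\{\|b(u)\|_\infty\le K\}$.

Given $u'$ with $\chi(u')=1$, rotate $z',w'$ into the first two coordinates. Uniformly in $u'$, the vector $(b,t,t')$ converges with all moments to a centered Gaussian. In the limit, $b$ is independent of $(t,t')$, and $t,t'$ are standard with correlation $\tau^2$.

Under this limit law, let $\bar\chi=\mathbb E\chi$. Let $\kappa$ be the indicator of $\{|t|,|t'|\le\delta\}$ divided by its probability, and let $\delta_1=\mathbb E\kappa t^2\le\delta^2$. Define densities relative to $\Gamma$ and $\Gamma^{\otimes 2}$ by
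$$a(u)=\frac{\bar\chi(1-\delta_1)}{m_\star}\chi(u),\qquad k(u,u')=\chi(u)\chi(u')\kappa(t,t').$$

Let $\theta=w'/|w'|$. By rotation invariance, neutrality only has to be checked for
$$q_0(z)=\frac{|z|^2-m}{\sqrt m},\qquad q_1(z)=z\cdot\theta,\qquad q_2(z)=(z\cdot\theta)^2-\frac{|z|^2}m .$$
The defects
$$v_d(|w'|)=\mathbb E[a(u')q_d(z')+k(u,u')q_d(z)\mid w']$$
vanish outside the shell $\big||w'|^2-m\big|\le K\sqrt m$.

They are uniformly $o(1)$. For $d=0,1$, the first term is $O(m^{-1/2})$, and the second tends to zero by symmetry of the limit law. For $d=2$ and $\chi(u')=1$, the two terms tend to $\bar\chi(1-\delta_1)$ and $\bar\chi(\delta_1-1)$.

**Step II: an exact correction.** Let $r=|w|$, $r'=|w'|$ and $\omega=\sqrt m\,w\cdot\theta/r$. Then $r$ and $\omega$ are independent, and $\mathbb E[q_d(z)\mid w,w']=\beta_d(r)P_d(\omega)$, where
$$(\beta_d)=\Big(\tau^2\frac{r^2-m}{\sqrt m},\ \frac{\tau r}{\sqrt m},\ \frac{\tau^2r^2}m\Big),\qquad(P_d)=(1,\ \omega,\ \omega^2-1).$$

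Let $\psi_d$ be the quadratic times $1_{|\omega|\le1}$ that satisfies $\mathbb E\psi_dP_{d'}=1_{d=d'}$. Let $e_d$ be the multiple of $\beta_d$, restricted to the shell, with $\mathbb Ee_d\beta_d=1$. Both are bounded uniformly in $m$, because $\omega$ and $\beta_0$ have nondegenerate Gaussian limits.

The symmetric kernel
$$G=-\sum_{d=0}^2\psi_d(\omega)\big[v_d(r')e_d(r)+v_d(r)e_d(r')-\mathbb E[v_d\beta_d]\,e_d(r)e_d(r')\big]$$
is uniformly $o(1)$ and satisfies $\mathbb E[Gq_d(z)\mid w']=-v_d(r')$. Give $\mathsf K$ the density $(1-3\delta)a$, and give $\mathsf S$ the density $(1-3\delta)(k+G)+\delta$. For large $m$ this is a swap rule satisfying (R1).

**Step III: conclusion.** For suitable $K$ and $\delta$, we have $|\mathsf K|\ge(1-\varepsilon/2)/m_\star$. Since $n/m\to\infty$, the number of unmoved rows concentrates.

The pair density lies in $[\delta/2,C]$, which gives (R2). The observed label has law $Q=\gamma$.

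For (R3), take $\rho_1=1/(2m)$. The law in question is at most $C$ times a sum of two Gaussian laws, one for keeping and one for swapping. By Mehler's formula, each has squared norm $(1-\tau^2\rho_1)^{-2m}\le4$. Proposition 1 gives (H1) and (H3).

For (H2), accept if $\|X^\top\Pi^\top Y\|_F\ge\frac12\tau\sqrt{nm}\,\|Y\|$. The true permutation passes w.h.p. in the Gaussian model, and hence under $\mathbb P$. Under $\mathbb Q$, Fact 2 and a union bound show that the left side is at most $\|Y\|(\sqrt{pm}+2\sqrt{n\log n})$ for all $\Pi$. ∎

### A.4 Supporting lemmas

**Lemma 1.** In the setting of Theorem 1, there is $L\asymp\log n$ such that w.h.p. the following hold.

(a) For each $A$ with $\|A\|_F\le2$, there are $O(pm)$ exceptional indices outside of which
$$|x_i^\top Aw_j-\langle A,\Sigma\rangle1_{i=j}|\le L .$$

(b) For each orthogonal projection $M$ of rank $R$ on $\mathbb R^p\otimes\mathbb R^m$, put $F_M(x,w)=\langle M,(xx^\top-I)\otimes(ww^\top-I)\rangle$. There are $O(Rpm)$ exceptional indices outside of which
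$$|F_M(x_i,w_j)|\le\sqrt RL^2\ \ (i\ne j),\qquad|M(x_i\otimes w_i-\Sigma)|^2\le RL^2 .$$

*Proof.* Fix $M$. The first polynomial in (b) is centered with variance at most $4R$. The second is nonnegative with mean at most $2R$. By Fact 1, a given pair $(i,j)$ exceeds half its bound with probability at most $n^{-4}$.

Pairs with disjoint index sets are independent. So the probability that $N$ disjoint violating pairs exist is at most $n^{-2N}$.

Take $N=4Rpm$ and a union bound over an $n^{-5}$-net of frames, which has at most $n^{6Rpm}$ points. At each net point, declare exceptional the indices of a maximal disjoint family of violating pairs. The norm bounds in (1) extend the conclusion to all $M$. Part (a) is proved in the same way. ∎

**Lemma 2.** Let $1+f(o)+f(o')+K(o,o')$ be a symmetric probability density relative to $Q\otimes Q$, with $f$ and $K$ centered in each variable. Suppose $K$ has operator norm at most $\lambda\in(0,1)$. Put $n/2$ independent pairs in random order. Their likelihood ratio $\mathcal L$ relative to $Q^{\otimes n}$ satisfies
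$$\mathbb E\mathcal L^2\le C_\lambda\exp\big(C_\lambda(\|K\|_2^2+n\|f\|_2^2)\big).$$

*Proof.* The orthogonal component of $\mathcal L$ on a set $I$ of $t$ rows is
$$\sum_M\theta_M\prod_{ij\in M}K(o_i,o_j)\prod_{i\in I\text{ unmatched}}f(o_i).$$
Here $M$ ranges over partial matchings of $I$, and $\theta_M$ is the probability that the hidden pairing induces $M$. If $M$ has $s$ edges, then $\theta_M\le\prod_{j<s}(n-2j-1)^{-1}$. With $(n)_t$ the falling factorial,
$$(n)_t\,\theta_M^2\le n^{t-2s}\prod_{j<s}\frac{n-2j}{n-2j-1}\le(s+1)n^{t-2s}.$$

The union of two matchings with $s$ and $s'$ edges consists of alternating cycles and $t-s-s'$ alternating paths, counting isolated vertices. Thus $(n)_t\theta_M\theta_{M'}\le(t+1)n^{\#\text{paths}}$.

The inner product of the two terms factors over components:

- a cycle on $2j$ vertices gives $\operatorname{tr}K^{2j}$, and there are $(2j-1)!$ such labeled cycles;
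- a path on $j$ vertices gives $\langle f,K^{j-1}f\rangle$, and there are $j!$ such labeled paths.

Use $t+1\le C_\lambda\lambda^{-t/2}$ and sum over $I$. The exponential formula gives
$$\mathbb E\mathcal L^2\le C_\lambda\exp\Big(\|K\|_2^2\sum_{j\ge1}\frac{\lambda^{j-2}}{2j}+n\|f\|_2^2\sum_{j\ge1}\lambda^{j/2-1}\Big).\qquad∎$$

## B Appendix for Section 4

### B.1 Proof of Theorem 3

We work on the event $\|W\|\le2\sigma\sqrt n$ and the events of Lemmas 3 and 5. The constant $\delta$ of Lemma 3 and the constant $C$ of the theorem are chosen last.

**Stage I: learning one direction out of $r$.** Suppose labels $y_i\in\mathbb R^r$ satisfy
$$\sum_{i\in I}|y_i-A^\top x_i|^2\le n\tau^2$$
on a set with $|I|\ge\alpha n$, and that $\|A\|\le\Lambda$. We find at most $4/\alpha$ pairs $(w,b)$ with $|w|=1$, one of which has $|b-Aw|\lesssim\tau$.

Take $\eta$ and the partition from Lemma 4, and $c_1$ from Lemma 5. Fix $\kappa\in(0,1)$ with $10r\kappa^2\le\eta^3$ and $\kappa+\sqrt\kappa\le c_1$.

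A *state* is a pair $(\hat A,G)$ with $G\in\mathbb R^{r\times r}$ invertible. Its residuals are $\tilde y_i=G^\top(y_i-\hat A^\top x_i)$, and its error is $\Delta=(A-\hat A)G$. It is *valid* if $\|\Delta\|\le1$, and *terminal* if $\tau\|G\|\ge\kappa$.

The initial state $(0,\Lambda^{-1}I_r)$ is valid. In a valid terminal state, the top left singular vector $w$ of $G$ satisfies $|\hat Aw-Aw|\le\tau/\kappa$.

*Branching.* Given a nonterminal state, group the rows by the cell containing $\tilde y_i$. Apply Lemma 5 to each group, and let $\mathcal V$ be the union of the outputs.

If the state is valid, we claim that there are $v\in\mathcal V\cup\{0\}$, $|\omega|\le1$ and a unit $\theta$ with
$$(\Delta-v\omega^\top)^\top(\Delta-v\omega^\top)\preceq I_r-\kappa\theta\theta^\top.\tag{2}$$
If $s_{\min}(\Delta)^2\le1-\kappa$, take $v=0$ and let $\theta$ be the bottom right singular vector.

Otherwise $\|\Delta-U\|\le\kappa$ for some frame $U$, so
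$$\sum_{i\in I}|\tilde y_i-U^\top x_i|^2\le10r\kappa^2n\le\eta^3n .$$
Lemma 4 therefore applies to the empirical law of $(U^\top x_i,\tilde y_i)$. Lemma 5 then gives $v\in\mathcal V$ with $|U^\top v|\ge c_1$. Put $\omega=\Delta^\top v$, so $|\omega|\ge\sqrt\kappa$. The left side of (2) equals $\Delta^\top\Delta-\omega\omega^\top$, which proves the claim.

The children of the state are
$$\hat A'=\hat A+v\omega^\top G^{-1},\qquad G'=(1-\kappa)^{1/(4r)}G(I_r-\kappa\theta\theta^\top)^{-1/2},$$
where $v\in\mathcal V\cup\{0\}$ and $(\omega,\theta)$ ranges over a fixed fine net. The scalar factor absorbs the net error. Hence a valid state has a valid child among $O(1)$ children. Every child has $\det G'=(1-\kappa)^{-1/4}\det G$.

*Pruning.* The *support* of a state is $\{i:|\tilde y_i|^2\le36r/\alpha\}$. A valid nonterminal state has $\sum_I|\tilde y_i|^2\le9rn$, so its support misses at most $\alpha n/4$ rows of $I$.

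Scan a list of nonterminal states. Keep a state if its support contains at least $\alpha n/4$ rows not yet covered. At most $4/\alpha$ states are kept.

If the list contained a valid state, the kept supports cover at least $\alpha n/2$ rows of $I$. So one of them contains at least $\alpha^2n/8$ such rows. By Lemma 3, that state has $\|\Delta\|\le K_1$ for a constant $K_1\ge1$. Dividing every kept $G$ by $K_1$ therefore restores a valid state.

*Iteration.* An epoch consists of $d_0$ branching levels followed by a pruning, where $(1-\kappa)^{-d_0/4}\ge(2K_1)^r$. Terminal states are recorded and removed as they appear.

Each epoch at least doubles $(\det G)^{1/r}$. After $O(1+\log_+(\Lambda/\tau))$ epochs no state remains, so some recorded state is valid. Finally, prune the recorded pairs $(w,b)=(w,\hat Aw)$ in the same way, using the residuals $\kappa(w\cdot y_i-b\cdot x_i)/\tau$.

**Stage II: learning all but $r-1$ directions.** Choose a frame $E\in\mathbb R^{m\times r}$ orthogonal to the response directions found so far. Run Stage I on $YE$ with
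$$\tau=2\sigma\sqrt r,\qquad\Lambda=2\|Y\|/\sqrt n+4\sigma .$$
Branch over its outputs, adding the direction $Ew$.

After $m-r+1$ rounds there are at most $(4/\alpha)^m$ candidates $(V,\hat A)$, where $V$ is a frame with $m-r+1$ columns. One candidate satisfies
$$\|\hat A-BV\|_F\lesssim\sigma\sqrt m.\tag{3}$$
The successful branch relies on Lemma 5 only $O(\log^3n)$ times.

**Stage III: matching most rows.** For each candidate, let $\Pi_0$ minimize $\|YV-\Pi X\hat A\|_F$. Under (3), comparison with $\Pi^\natural$ gives
$$\|(\Pi_0^\top\Pi^\natural-I)XBV\|_F\le C_1\sigma\sqrt{nm}.$$
Put $t=15C_1\sigma\sqrt m$. Call $i\ne j$ neighbors if $|V^\top B^\top(x_i-x_j)|\le t$. All but $n/225$ of the wrongly matched rows have a neighbor.

Fix $V$ and expose the rows in order. By Fact 3 and singular value interlacing, a row has an earlier neighbor within distance $2t$ with conditional probability at most
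$$ne^{2t^2/\sigma^2-L_r/2}\le10^{-4}.$$
The same holds in the reverse order. So at most $n/200$ rows have such a neighbor, except with probability $e^{-cn}$.

A net of log-size $O(m^2\log^2n)$ makes this uniform in $V$ at distance $t$. Hence $\Pi_0$ has at most $n/100$ errors.

Compute $\hat B$ by $\ell_1$ regression of each column of $\Pi_0^\top Y$ on $X$. Let $d$ be the error in one column, and let $S$ be the set of wrong rows. Optimality and Lemma 3 give
$$0.3n|d|\le\|Xd\|_1-2\|X_Sd\|_1\le4\sigma n .$$
Thus $\|\hat B-B\|_F\le14\sigma\sqrt m$ for the good candidate.

**Stage IV: selection.** Choose the candidate $\hat B$ and permutation $\Pi_1$ that minimize $\|Y-\Pi_1X\hat B\|_F$. The minimum is at most $30\sigma\sqrt{nm}$. So $\Pi'=\Pi_1^\top\Pi^\natural$ satisfies
$$\|\Pi'XB-X\hat B\|_F\le32\sigma\sqrt{nm}.\tag{4}$$
We claim that w.h.p. any $\Pi'$ satisfying (4) for some $\hat B$ has at least $\beta n$ fixed points, where $\beta=\varepsilon/20$.

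Work in the right singular basis of $B$. Column $j$ of the least squares fit to $\Pi'XB$ has norm at most $4s_j$. Take a $\sigma$-net for each column. The product net has at most $e^{p(L_1/2+3m)}$ points, and one point $B'$ satisfies (4) with $34$ in place of $32$.

Fix $B'$ and a $\Pi'$ with fewer than $\beta n$ fixed points. Expose the rows along the cycles of $\Pi'$, dropping one residual per cycle. At least $(1-\beta)n/2$ residuals remain, and each contains a fresh $B^\top x_j$.

By Fact 3 and a union bound, the failure probability is at most
$$\exp\big(n\log n+O(nm)+pL_1/2-(1-\beta)nL_1/4\big).$$
This is $o(1)$, since $p\le\beta n/2$ and $(1-2\beta)(4+\varepsilon)>4$.

Restricting (4) to the fixed points and using Lemma 3 gives $\|\hat B-B\|_F\lesssim\sigma\sqrt m$. Hence $E_1=\Pi_1^\top Y-Y^0$ satisfies $\|E_1\|_F\lesssim\sigma\sqrt{nm}$.

**Stage V: exact recovery.** Iterate
$$\Pi_{t+1}=\arg\min_\Pi\|\Pi^\top Y-P_X\Pi_t^\top Y\|_F,\qquad E_t=\Pi_t^\top Y-Y^0 .$$
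Let $d_\star=K\sigma\sqrt{m+\log n}$ for a large constant $K$. Fact 3 with $\lambda=\varepsilon/(4K^2\sigma^2)$ gives
$$\Pr(|y_i^0-y_j^0|\le d_\star)\le n^{\varepsilon/4}e^{O(m)-L_1/2}\le n^{-2-\varepsilon/4}.$$
So w.h.p. every nonzero row of $E_t$ has norm at least $d_\star$. Also, w.h.p. every row of $N=(I-P_X)W$ has norm at most $d_\star/4$.

Optimality gives
$$\|E_{t+1}\|_F^2\le-2\langle E_{t+1},N\rangle+2\langle E_{t+1},P_XE_t\rangle .$$
The first term on the right is at most $\frac12\|E_{t+1}\|_F^2$. Therefore $\|E_{t+1}\|_F\le4\|P_XE_t\|_F$.

While $\|E_t\|_F\le\|E_1\|_F$, the matrix $E_t$ has at most $\beta_0n$ nonzero rows, provided $K$ is large. Lemma 3 then gives $\|P_XE_t\|_F\le\|E_t\|_F/8$. The error halves in each round and vanishes within $\log_2n$ rounds.

All matrices used have size $n^{O(1)}$, which gives the running time. ∎

### B.2 Supporting lemmas for Theorem 3

The assumptions of Theorem 3 are in force. We write $\mathcal W_\ell$ for the Wasserstein distance of order $\ell$.

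**Lemma 3.** Fix $R_0$ and $\delta>0$. W.h.p., for every frame $U$ with at most $R_0$ columns, the empirical law of $U^\top x_i$ is within $\delta$ of $\gamma$ in $\mathcal W_\ell$. For fixed $\beta>0$ and small enough $\delta$, this implies:

- $\sqrt n/2\le s_{\min}(X)\le\|X\|\le2\sqrt n$, and $\|Xu\|_1\ge0.7n|u|$ for all $u$;
- $s_{\min}(X_S)\ge c_\beta\sqrt n$ when $|S|\ge\beta n$;
- $\|X_S\|\le\sqrt n/16$ when $|S|\le\beta_0n$, for an absolute constant $\beta_0$.

*Proof.* For fixed $U$, the distance has mean $o(1)$ and is $n^{-1/\ell}$-Lipschitz in $X$. So it exceeds $\delta/2$ with probability at most $e^{-cn^{2/\ell}}$. By Chevet's bound, it is w.h.p. $O(1)$-Lipschitz in $U$. A net of size $e^{O(p)}$ proves the first claim.

For the consequences, take a single column $u$ and couple the values $u\cdot x_i$ with a standard normal within $\delta$ in $L^2$. ∎

**Lemma 4.** There are $\eta>0$ and a finite partition of $\mathbb R^r$ with the following property. Suppose $\mathcal W_\ell(z,\gamma)\le\eta$ and $\Pr(|y-z|\le\eta)\ge\alpha-\eta$. Then
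$$|\mathbb E[H_j(\theta\cdot z)1_{y\in\mathcal C}]|\ge\eta$$
for some cell $\mathcal C$, unit $\theta$ and $1\le j\le\ell$.

*Proof.* Suppose not. For each integer $t$, partition $[-t,t)^r$ into cubes of side $1/t$, and add the complement as one cell. Take a counterexample $(z_t,y_t)$ with $\eta=1/(t\cdot\#\text{cells})$.

Pass to a weak limit $(z,y)$, allowing $y=\infty$ in the one-point compactification. Then $z\sim\gamma$, and the portmanteau theorem gives $\Pr(y=z)\ge\alpha$.

A continuous $\psi$ on the compactification is uniformly approximated by step functions on these partitions. The variables $|z_t|^\ell$ are uniformly integrable. Hence $\mathbb E[H_j(\theta\cdot z)\psi(y)]=0$.

The functions $H_j(\theta\cdot z)$ span the centered polynomials of degree at most $\ell$. Replacing the value $\infty$ by $0$ therefore gives an $\ell$-neutral pair. This contradicts $\alpha>\alpha_\ell(r)$. ∎

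**Lemma 5.** For each $\eta>0$, there are $c_1>0$ and a polynomial-time procedure mapping $S\subset[n]$ to $O(1)$ unit vectors, with the following property. If $u$ is a unit vector and
$$\Big|\frac1n\sum_{i\in S}H_j(u\cdot x_i)\Big|\ge\eta\quad\text{for some }1\le j\le\ell,$$
then some output $v$ has $|u\cdot v|\ge c_1$.

For even $\ell$, this holds w.h.p. for all $(S,u)$. For odd $\ell$, the procedure is randomized. The property then holds w.h.p. for any $\tilde O(1)$ pairs $(S,u)$, each chosen before the fresh randomness of its call.

*Proof.* **Step I: extracting directions.** Let $M$ have rows indexed by $[p]^a$, and suppose
$$\|M\|_{(R)}\le\theta R/2,\qquad|M^\top u^{\otimes a}|\ge\theta.\tag{5}$$
Singular values after the $R$th are at most $\theta/2$. So one of the top $R$ left singular vectors has correlation at least $1/R$ with $u^{\otimes a}$.

Reshape that vector as a $p\times p^{a-1}$ matrix $V$. Then $\|V\|_F=1$ and $|V^\top u|\ge1/R$. Consequently one of the top $2R^2$ left singular vectors of $V$ has correlation at least $1/(2R)$ with $u$.

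It therefore suffices to build, for each $j$, a matrix satisfying (5) with constant $\theta$ and $R$.

**Step II: orders $j\le2k$, where $k=\lfloor\ell/2\rfloor$.** Let $M$ be $n^{-1}\sum_S\mathcal H_j(x_i)$, reshaped to size $p^{\lceil j/2\rceil}\times p^{\lfloor j/2\rfloor}$. It is enough to show that
$$\frac1n\sum_{i\le n}|\langle A,\mathcal H_j(x_i)\rangle|\le\sqrt R+1$$
whenever $\operatorname{rank}A\le R$ and $\|A\|\le1$. Then (5) holds with $\theta=\eta$ and large $R$.

For $\ell=2$, this follows from Lemma 3 with $R_0\ge2R$.

For $\ell\ge3$, put $N=p^k\le n^{1-c}$. Let $Z_i$ be i.i.d. matrices with at most $N$ rows and columns, whose entries are Gaussian polynomials of bounded degree. Assume $\mathbb E\langle A,Z\rangle^2\le\|A\|_F^2$ for all $A$.

Apply Fact 5, and then Fact 4 with $v\le nN$ and $\mathbb E\max_i\|Z_i\|^2=\tilde O(N^2)$. By Markov's inequality, with probability $1-n^{-c}$,
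$$\frac1n\sum_i|\langle A,Z_i\rangle|\le\mathbb E|\langle A,Z\rangle|+n^{-c}\|A\|_*\quad\text{for all }A.\tag{6}$$
Taking $Z_i=\mathcal H_j(x_i)$ completes this step.

**Step III: the order $j=\ell=2k+1$.** For each $i$, draw $x_i^{(1)},\dots,x_i^{(\ell)}$ as independent standard Gaussians conditioned on $\sum_sx_i^{(s)}=\sqrt\ell\,x_i$. Unconditionally, all these vectors are i.i.d. Put
$$a_i=x_i^{(\ell)},\qquad b_i=x_i^{(1)}\otimes\dots\otimes x_i^{(k)},\qquad c_i=x_i^{(k+1)}\otimes\dots\otimes x_i^{(2k)}.$$
Split $[n]$ into $J,J'$ by fair coins, and define
$$M=\frac1{n^2}\sum_{i\in J\cap S}\ \sum_{j\in J'\cap S}(a_i\cdot a_j)\,(b_ic_i^\top)\otimes(b_jc_j^\top).\tag{7}$$

Then $\langle u^{\otimes2k},Mu^{\otimes2k}\rangle=t\cdot t'$, where
$$t=\frac1n\sum_{i\in J\cap S}a_i\prod_{s\le2k}(u\cdot x_i^{(s)}),$$
and $t'$ is the same sum over $J'\cap S$.

Given $X$, the vectors $t,t'$ have a common mean $\bar t$. Since
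$$\mathbb E\Big[\prod_{s\le\ell}u\cdot x_i^{(s)}\,\Big|\, x_i\Big]=\sqrt{\ell!/\ell^\ell}\,H_\ell(u\cdot x_i),$$
we have $|\bar t|\ge|\bar t\cdot u|\gtrsim\eta$. By Chevet's bound,
$$\mathbb E[|t-\bar t|^2\mid X]\le\frac{\tilde O(p)}{n^2}\sum_i(1+|u\cdot x_i|)^{4k}=\tilde O\Big(\frac pn+\frac{p^\ell}{n^2}\Big)\le n^{-c}.$$
The same holds for $t'$. So $t\cdot t'\gtrsim\eta^2$ with probability $1-n^{-c}$. Lemma 6 supplies the other half of (5). ∎

**Lemma 6.** For every $\theta>0$ there is $R$ such that, with probability $1-n^{-c}$, the matrix (7) satisfies $\|M\|_{(R)}\le\theta R/2$ for all $S$.

*Proof.* Recall that $N=p^k$, so $N\sqrt p\le n^{1-c}$. By Facts 1 and 4, we may assume
$$\begin{gathered}|a_i|^2=\tilde O(p),\qquad|b_i|^2\le\rho^2=\tilde O(N),\qquad\Big\|\sum_i a_ia_i^\top\Big\|+\Big\|\sum_i b_ib_i^\top\Big\|\lesssim n,\\ \Big\|\sum_i(a_i\otimes b_i)(a_i\otimes b_i)^\top\Big\|=\tilde O(n+pN).\end{gathered}$$
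Here and below, statements about the $b_i$ also hold for the $c_i$.

**Step I: weighted covariances.** We first show that, for all unit $v$ and $1\le t\le\rho$,
$$\#\{i:|b_i\cdot v|>t\}\le Cnt^{-8}+\tilde O(N)t^{-2}.\tag{8}$$

Choose signs so that $b_i\cdot v>t$ on this set, and run the margin perceptron. That is, start at $z=0$ and add one of these $b_i$ whenever $b_i\cdot z\le t|z|/2$.

After $s$ additions, $|z|\ge st$. Once $|z|\ge2\rho^2/t$, an addition increases $|z|$ by at most $3t/4$. So the process stops within $12\rho^2/t^2$ additions, and then $|b_i\cdot z|>t|z|/2$ on the whole set.

For a fixed signed sequence of additions, each unused row satisfies the last inequality independently with probability $O(t^{-8})$. Chernoff's inequality and a union bound over sequences and dyadic $t$ prove (8).

Integrating (8) gives, for every $T\subset[n]$,
$$\Big\|\sum_{i\in T}b_ib_i^\top\Big\|\le Cn(|T|/n)^{3/4}+\tilde O(N).$$
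Now let $g_i\ge0$ be any weights with $\sum g_i^2\lesssim n$ and $\max g_i=\tilde O(\sqrt p)$. Integrating over their level sets gives, for $K\ge1$,
$$\Big\|\sum_{g_i>K}g_ib_ib_i^\top\Big\|\le(CK^{-1/2}+o(1))n,\qquad\Big\|\sum_ig_ib_ib_i^\top\Big\|\lesssim n.\tag{9}$$

**Step II: a fixed $S$.** Condition on everything except $\mathbf a=(a_i)_{i\in J}$. Then $M$ is a Gaussian matrix series with coefficients
$$\frac1nb_ic_i^\top\otimes T_e,\qquad T_e=\frac1n\sum_{j\in J'\cap S}a_{je}b_jc_j^\top,\quad e\le p .$$
We have
$$\Big\|\sum_eT_eT_e^\top\Big\|=\Big\|\frac1n\sum_{j\in J'\cap S}b_j(a_j\otimes c_j)^\top\Big\|^2=\tilde O(1+pN/n),$$
and likewise for the transposes. The variance parameter is thus $\tilde O(N/n+pN^2/n^2)\le n^{-c}$.

By Fact 4, the set of $\mathbf a$ with $\|M\|=o(1)$ and $\max|a_i|=\tilde O(\sqrt p)$ has measure at least $1/2$.

Apply Gaussian isoperimetry and a union bound over the $2^n$ sets $S$. For every $S$, the actual $\mathbf a$ is a point of this set plus a perturbation $(d_i)$ with
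$$\sum_i|d_i|^2\le4n,\qquad\max_i|d_i|=\tilde O(\sqrt p).$$

**Step III: the perturbation.** Let $V_s,V_s'$, for $s\le R$, be the top singular vectors of $M$, reshaped as $N\times N$ matrices. Put
$$F_{ij}=\sum_s(b_i^\top V_sb_j)(c_i^\top V_s'c_j),\qquad g_{ij}=\frac{|d_i\cdot a_j|}{|d_i|}.$$
Since $M$ is linear in $\mathbf a$,
$$\|M\|_{(R)}\le o(1)+n^{-2}\sum_{i,j}|d_i|\,g_{ij}\,|F_{ij}| .$$

For terms with $|d_i|>K$ or $g_{ij}>K$, use
$$2|F_{ij}|\le\sum_s\big[(b_i^\top V_sb_j)^2+(c_i^\top V_s'c_j)^2\big].$$
Apply (9) first in $j$ and then in $i$. These terms total at most $CRK^{-1/2}+o(1)$.

The other terms total at most $K^2n^{-2}\sum_{i,j\le n}|F_{ij}|$. Apply (6) with $Z_i=b_ic_i^\top$, first in $i$ and then in $j$. The nuclear norms involved average to $O(R)$. With four independent vectors as arguments, $F$ has second moment at most $R$. So these terms total at most $K^2\sqrt R+o(1)$.

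Choose $K$ large, and then $R$ large. ∎

### B.3 Proof of Theorem 4

We build a swap rule for noiseless labels. Adding independent noise afterwards preserves (R1)–(R3).

**Step I: regularization.** We first find $\delta>0$ and bounded, compactly supported, even functions $a(z)\ge0$ and $b(z,y)\ge0$ with $\int a>\alpha$ and
$$a(y)\Psi(y)+\int b(z,y)\Psi(z)\,dz=0,\qquad\mu(z):=a(z)+\int b(z,y)\,dy\le(1-\delta)\varphi(z).\tag{10}$$

Take an $\ell$-neutral pair with $\Pr(y=z)>\alpha$. Let $a$ be the density of $z$ on the event $\{y=z\}$, restricted to a large cube. Divide the cube into small cells, discarding those where $a$ has zero mass. Let $\mu_{\mathcal C}$ be the density of $z$ on $\{y\in\mathcal C,\ y\ne z\}$. For $y\in\mathcal C$, put
$$b_0(z,y)=a(y)\mu_{\mathcal C}(z)1_{|z|\le K}\Big/\int_{\mathcal C}a .$$

Let $v(y)$ be the resulting defect in the first equation of (10). It is bounded. Since $\int_{\mathcal C}a\Psi+\int\mu_{\mathcal C}\Psi=0$, the integral $\int|v|$ tends to zero as the cells shrink and $K$ grows.

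The vectors $\int\beta\Psi$, over bounded compactly supported $\beta\ge0$, fill the whole space. Otherwise a separating hyperplane would give a nonzero centered polynomial of constant sign. Combining solutions for the signed basis vectors, we obtain $\beta_y$ with a common compact support such that
$$0\le\beta_y\le C|v(y)|\varphi,\qquad\int\beta_y\Psi=-v(y).$$
Add $\beta_y$ to $b_0$, scale both functions down slightly, and average with their reflections. This proves (10).

The density $\nu=\mu/\int\mu$ satisfies $\int\nu\Psi=0$.

**Step II: realization by swaps.** Let $B$ stack $RI_m$ on top of $U$, for a large constant $R$. This $B$ is flat. Rescale $g$ so that it has the density $\varphi_R$ of $N(0,R^2I)$. The true label is then $v=g+z$.

Let $\omega(g)=R^{-m}\omega_0(g/R)$, where $0\le\omega_0\le\varphi$ is Lipschitz and compactly supported, with $\int\omega_0\int a>\alpha$. Give $\mathsf K$ the Lebesgue density $\omega(g)a(z)$.

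By (10), moved rows with density
$$F_1(g,v,y)=\omega(g)b(v-g,y-g)$$
would neutralize the kept rows. To come from swaps, they need a marginal $J(v,y)=\int F_1\,dg$ that is symmetric.

The substitution $g\mapsto v+y-g$ and the evenness of $b$ give
$$A(v,y):=\frac{J(y,v)-J(v,y)}2=\frac12\int\big[\omega(v+y-g)-\omega(g)\big]b(v-g,y-g)\,dg .$$
So $A=O(R^{-m-1})$, with support in $\{|v-y|\le C,\ |y|\le CR\}$.

For each $y$, let $c_y$ be a polynomial of degree at most $\ell$ times the indicator of the unit ball around $y$. Choose it so that $c_y*\nu$ and $A(\cdot,y)$ have the same moments up to degree $\ell$. This is possible because convolution with $\nu$ acts on moments by an invertible triangular map.

With $\chi$ the uniform density on the unit ball, put
$$e(g,v,y)=c_y(g)\nu(v-g)+\chi(g-y)\big[A(v,y)-(c_y*\nu)(v)\big].$$
Both terms are neutral, $\int e\,dg=A$, and $e=O(R^{-m-1})$.

The Gaussian density $F_0=\varphi_R(g)\varphi(v-g)\varphi(y-g)$ is neutral and symmetric in $(v,y)$. It is at least $cR^{-m}$ on the support of $e$. So $|e|\le\delta F_0/4$ for large $R$.

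Therefore $F=F_1+e+\delta F_0/2$ satisfies $\delta F_0/4\le F\le CF_0$, and $\bar J=\int F\,dg$ is symmetric. Give $\mathsf S$ the density
$$F(g,v,v')\,F(g',v',v)/\bar J(v,v').$$
Its rows have density $F$, so (R1) holds. By (10), $\delta\Gamma/4\le\mathsf L\le\Gamma$.

**Step III: verification.** Each of the three kinds of pairs has a law bounded by a constant times a Gaussian law. In that Gaussian law, both $(u,u')$ and $(o,o')$ are nondegenerate. Each unit has law $\Gamma$, and each $o$ has a law bounded by $CQ$.

A nondegenerate Gaussian pair has a square-integrable density relative to the product of its marginals. Square-integrability is an open condition on the covariances. This gives the norm bound in (R2), and it gives (R3) for a small constant $\rho_1$.

The pair densities of $(u,u')$ and $(o,o')$ are positive almost everywhere, and their operators are compact. A centered eigenfunction with eigenvalue $\pm1$ would satisfy $f(o)=\pm f(o')$ almost everywhere, and hence vanish. The same applies to units. So both maximal correlations are below $1$.

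Proposition 1 and $|\mathsf K|>\alpha$ now give (H1) and (H3).

For (H2), accept if $\Pi$ fixes at least $\alpha n$ rows and
$$\min_{B'}\|Y-\Pi XB'\|_F\le2\sigma\sqrt{nm}.$$
The true permutation passes w.h.p.

Under $\mathbb Q$, the density of $y_i$ given $x_i$ is at most $C$ times a sum of two Gaussian densities with covariance at least $I$. For each set of at least $\alpha n$ rows, the least squares residual lies in a space of dimension at least $\alpha nm/2$. A volume bound and a union bound over these sets show that some $\Pi$ passes with probability at most
$$(4C)^n(8e\sigma^2/\alpha)^{\alpha nm/4}.$$
This is $o(1)$ once $\mathsf{snr}=(1+R^2)/\sigma^2$ exceeds a large constant. ∎

### B.4 Proof of Theorem 5

**Upper bounds.** Let $t=z\cdot y/|y|$, using any fixed direction when $y=0$. On the event $y=z$ we have $t=|z|$. Except with probability $e^{-c_\delta m}$, we have $|z|=(1\pm\delta)\sqrt m$.

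For a $2k$-neutral pair, $\mathbb EH_k(t)^2=1$. Since $H_k(t)^2\sim t^{2k}/k!$ for large $t$, this gives $\Pr(y=z)\le(1+O(\delta))k!/m^k$.

For a $(2k+1)$-neutral pair, use instead
$$\Big(1+\frac t{(1+\delta)\sqrt m}\Big)H_k(t)^2 .$$
Its mean is $1$. It is negative only if $|z|>(1+\delta)\sqrt m$, and that event contributes $o(1)$. On typical points with $y=z$, it is at least $(2-O(\delta))m^k/k!$. Letting $\delta\to0$ proves both upper bounds.

**Lower bounds.** Multiplying $z$ by an independent sign shows that $\alpha_{2k+1}(m)\ge\alpha_{2k}(m)/2$. It remains to treat $\ell=2k$.

Let $y=\rho\theta\sim\gamma$, with $\theta$ a unit vector, and let $\rho'$ be an independent copy of $\rho$. Draw $\omega$ from the measure of Fact 6 with pole $\theta$. Put $z=y$ if $\omega=\theta$, and $z=\rho'\omega$ otherwise.

Then $z\sim\gamma$ and $\Pr(y=z)=1/N_k$. For $\deg q\le2k$,
$$\Lambda_y(q):=\mathbb E[q(z)\mid y]-\mathbb Eq=\frac{q(\rho\theta)-\mathbb E_{\rho'}q(\rho'\theta)}{N_k}.$$

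Apply the pointwise bound of Fact 1 to the directional derivative $\partial_\theta q$, whose $L^2$ norm is at most $\sqrt{2k}\|q\|_2$. This gives $|\Lambda_y(q)|\le\delta(y)\|q\|_{L^1(\gamma)}$, where
$$\delta(y)=\frac C{N_k}\,\mathbb E_{\rho'}\big[|\rho-\rho'|(m+\rho^2+\rho'^2)^{k-1/2}\big],\qquad\mathbb E\delta(y)=O(m^{-1/2}).$$

By Hahn–Banach, $\Lambda_y(q)=\int qg_y\,d\gamma$ for some $|g_y|\le\delta(y)$. We take the solution of least $L^2$ norm, which depends measurably on $y$.

Add the nonnegative measure $(\delta(y)-g_y(z))\gamma(dz)\gamma(dy)$ to the law of $(z,y)$. Every conditional law given $y$ now matches the Gaussian moments through degree $2k$. The $z$-marginal is at most $(1+2\mathbb E\delta)\gamma$.

Divide by $1+2\mathbb E\delta$, and assign the label $y=0$ to the remaining part of $\gamma$. That part also matches the moments, by subtraction. Thus
$$\alpha_{2k}(m)\ge\frac{1-O(m^{-1/2})}{N_k}\sim\frac{k!}{m^k}.\qquad∎$$

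## C Useful Facts

**Fact 1** (Janson, 1997). A Gaussian polynomial $f$ of degree at most $d$ satisfies $\|f\|_2\le C_d\|f\|_1$ and
$$\Pr(|f|>t\|f\|_2)\le C_de^{-c_dt^{2/d}}.$$
On $\mathbb R^m$, it also satisfies $|f(x)|\le C_d(m+|x|^2)^{d/2}\|f\|_2$. The last bound follows from Mehler's formula
$$\sum_at^{|a|}H_a(x)^2=(1-t^2)^{-m/2}e^{t|x|^2/(1+t)}$$
at $t=1/(1+m+|x|^2)$.

**Fact 2** (Vershynin, 2018). A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability of lying at distance more than $t$ from a set of measure at least $1/2$.

The singular values of $X$ lie in $\sqrt n\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$. For fixed $q\ge2$, Chevet's bound gives, w.h.p.,
$$\sup_{|u|=1}\|Xu\|_q\lesssim n^{1/q}+\sqrt p .$$

**Fact 3.** A Gaussian vector $\xi$ with covariance $S$ and any mean satisfies, for $\lambda>0$,
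$$\mathbb Ee^{-\lambda|\xi|^2}\le\det(I+2\lambda S)^{-1/2}.$$

**Fact 4** (Tropp, 2015, 2016). Let $Z_i$ be independent matrices whose two dimensions sum to $d$. If they are centered and $v=\max(\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|)$, then
$$\mathbb E\Big\|\sum Z_i\Big\|\lesssim\sqrt{v\log d}+(\mathbb E\max_i\|Z_i\|^2)^{1/2}\log d .$$
For a Gaussian series, the first term suffices. If instead $0\preceq Z_i\preceq bI$, then with probability $1-\delta$,
$$\Big\|\sum Z_i\Big\|\le2\Big\|\sum\mathbb EZ_i\Big\|+Cb\log(d/\delta).$$

**Fact 5** (symmetrization and contraction; Ledoux and Talagrand, 1991). For i.i.d. matrices $Z_i$ and independent signs $\epsilon_i$,
$$\mathbb E\sup_{\|A\|_*\le1}\Big|\sum_i\big(|\langle A,Z_i\rangle|-\mathbb E|\langle A,Z_i\rangle|\big)\Big|\le4\,\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\| .$$

**Fact 6** (Gauss–Radau quadrature; Gautschi, 2004). Let $m\ge2$ and $\theta\in S^{m-1}$. There is a probability measure on the sphere, invariant under rotations fixing $\theta$, that integrates polynomials of degree at most $2k$ as the uniform measure does. Its atom at $\theta$ has mass $1/N_k$, where
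$$N_k=\binom{m+k-1}k+\binom{m+k-2}{k-1}.$$
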